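\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\Sx}{{\textstyle\sum^{\chi}}}

\title{\LARGE \bf The Gap Penalty Method for Optimal Control of Relay and Friction Systems: A Sharp Convergence Analysis in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Ohtsuka (2025) analyzed the gap penalty method on a fixed mathematical program with complementarity constraints (MPCC). In its main application the MPCC comes from time stepping, and its stationary points may be unrelated to the original control problem. We determine when the method approximates that problem. We treat control-affine relay and friction systems with affine switching functions, bounded multipliers, and symmetric positive definite coupling. The terminal state is free and the running cost is strongly convex in the control. Let $h\to0$ be the step size, $\mu\to\infty$ the penalty parameter, and $a$ the smaller parameter of the D-gap function. We prove that:
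(i) If $\mu(h+a)\to0$, every sequence of stationary points has a subsequence converging to an extremal with constant Hamiltonian.
(ii) Otherwise this fails for a scalar problem, even for local minimizers.
(iii) The limiting costates give the true derivative of the cost almost everywhere along every Lipschitz family of processes whose controls have uniformly bounded variation.
No constraint qualification, strict complementarity, transversality, or bound on the number of switches is assumed.
\end{abstract}

\section{Introduction}

\subsection{Background}

Time stepping turns an optimal control problem with friction, relays, or diodes into a \textit{mathematical program with complementarity constraints} (MPCC). The \textit{gap penalty method} of Lin and Ohtsuka \cite{LO24} replaces these constraints by a D-gap function with parameters $b>a>0$, weighted by an increasing penalty parameter $\mu$. Their analysis \cite{LO25} concerns a fixed MPCC with bounded penalized costs. It gives Clarke stationary limits under the MPCC linear independence constraint qualification, and strongly stationary limits under further strict complementarity and second-order conditions.

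This leaves open whether the method solves the \textit{control problem}. Stewart and Anitescu \cite{SA10} showed that time-stepping gradients of a discontinuous system have errors that do not vanish with the step size $h$. For one switching surface, they recovered correct gradients by smoothing on a scale much larger than $h$. Nurkanovi\'c, Albrecht, and Diehl \cite{NAD20} found that the same errors create spurious local minimizers of the MPCC, and recommended continuation. Switch detection \cite{FESD} avoids these errors by moving the grid, and its theory assumes finitely many regular switches. The smoothing analysis in \cite{WXAS} assumes transversality. Such hypotheses concern the unknown limit trajectory, which may graze a surface, meet several surfaces at once, or switch infinitely often.

Necessary optimality conditions are available for complementarity systems \cite{GY16,VBP20} and sweeping processes \cite{CMNP}. They describe local minimizers rather than limits of computed stationary points. On the sensitivity side, Brokate and Christof \cite{BC25} studied directional derivatives of polyhedral sweeping processes. Marx and Pauwels \cite{MP22} proved that the adjoint method yields a \textit{conservative gradient} \cite{BP21}, that is, one obeying the chain rule along every curve. Their theorem requires a Lipschitz vector field.

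\subsection{Contribution}

We settle the convergence question for the systems of Section \ref{sec:problem}, with no hypothesis on the limit trajectory.

First, we show that the stationary points of the gap penalty reformulation accumulate only at continuous-time extremals, for all problems in this class, \textit{if and only if} $\mu(h+a)\to0$ (Theorems \ref{thm:main} and \ref{thm:sharp}). Feasibility of the limit and mesh-independent multiplier bounds are proved rather than assumed. With $a$ held fixed, as in \cite{LO25}, no choice of grid guarantees correct limits.

Second, we show that the limiting conditions identify the derivative of the cost along every Lipschitz family with controls of uniformly bounded variation (Theorem \ref{thm:chain}). This holds even if every trajectory of the family is degenerate. With finitely many parameters and no free control, the computed gradients therefore converge to a conservative gradient (Corollary \ref{cor:gradient}). We know of no earlier chain rule of this kind for discontinuous vector fields.

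Third, we give a guarantee for continuation with descent on a fixed grid when $a\le h$. Its exactly feasible output is, as $h\to0$, no more costly than some extremal (Theorem \ref{thm:homotopy}).

Several tools are borrowed. We use the observation of Brezis and Ekeland \cite{BE76} that the bilinear part of a duality gap is a time derivative. The length bound behind Lemma \ref{lem:norm} is due to G\"unt\"urk and Thao \cite{GT19}, and Lemma \ref{lem:stability} adapts a known estimate for polyhedral stop operators \cite{DT99}. Both are proved here in the form we need.

\subsection{Outline and notation}

Section \ref{sec:problem} states the problem and its reformulation, Section \ref{sec:chain} gives the chain rule, Section \ref{sec:convergence} contains the convergence analysis, and Section \ref{sec:conclusion} concludes.

We write $x\cdot y$ and $|x|$ for the Euclidean product and norm, $s_+=\max(s,0)$, and $C_i$ for the $i$-th row of $C$. Gradients are columns. $N_\Theta$ is the normal cone of a convex set $\Theta$, and BV stands for bounded variation. The letter $K$ denotes positive constants independent of $h$, $a$, and $\mu$.

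\section{Optimal control with complementarity constraints}\label{sec:problem}

\subsection{Continuous-time concepts}

Let $\Lambda=\prod_{i=1}^m[l_i,r_i]$ with finite $l_i<r_i$. Let $\SOL(\eta)$ be the set of minimizers of $\eta\cdot\lambda$ over $\Lambda$. Thus $\lambda_i=l_i$ if $\eta_i>0$, and $\lambda_i=r_i$ if $\eta_i<0$. Consider
\begin{subequations}\label{eq:ocp}
\begin{align}
\min\ &J=g_0(x(0))+g_1(x(T))+\int_0^TL(x,u)\,dt,\\
\text{s.t.}\ &\dot x=F(x,u,\lambda):=f(x,u)+G(x)C^T\lambda,\label{eq:dyn}\\
&\eta=Cx+d,\quad\lambda\in\SOL(\eta),\quad u\in U,\label{eq:comp}\\
&x(0)\in\Theta.
\end{align}
\end{subequations}
The matrix $C\in\R^{m\times n}$ may have any rank. The following assumption is in force throughout.

\begin{assumption}\label{ass}
$U$ is a nonempty polytope and $\Theta$ is nonempty, compact, and convex. The functions $f,G,L,g_0,g_1$ are $C^2$ with bounded first and second derivatives for $x\in\R^n$ and $u\in U$. Moreover, $f$ and $G$ are bounded and $f$ is affine in $u$. For some $\alpha>0$, we have $G(x)=G(x)^T\succeq\alpha I$, and $L(x,\cdot)-\alpha|\cdot|^2$ is convex on $U$.
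\end{assumption}

When the states under consideration stay bounded, the global bounds can be arranged by a cutoff. A mechanism with mass matrix $M(q)$ and dry joint friction corresponds to $x=(q,\dot q)$, $G=\operatorname{diag}(I,M(q)^{-1})$, and $C=[0\ \ I]$.

\begin{remark}
Ordinary complementarity corresponds to $\Lambda=[0,\infty)^m$. Along a trajectory of that system, $\lambda\cdot C\dot x=0$ a.e., so $|C^T\lambda|\le K$. By Carath\'eodory's theorem, $\lambda$ can be chosen in a fixed box $[0,R]^m$. The trajectory is then the unique one for this box (Lemma \ref{lem:stability}). Our results apply to such systems once the redundant bound $R$ is included in the gap function.
\end{remark}

A \textit{process} is a pair $(x,u)$, with $x$ Lipschitz and $u$ measurable, that satisfies (\ref{eq:dyn}) and (\ref{eq:comp}) a.e.\ for some measurable $\lambda$. The Hamiltonian is $H(x,u,\lambda,p)=L(x,u)+p\cdot F(x,u,\lambda)$.

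\begin{definition}[Costate and extremal]
A \textit{costate} of a process is a BV function $p$ on $[0,T]$, with outer values $p(0-)$ and $p(T+)=\nabla g_1(x(T))$, such that the following hold for some such $\lambda$, some finite $\R^m$-valued measure $w$ on $[0,T]$, and $v=CG(x)p$:
\begin{subequations}\label{eq:costate}
\begin{align}
&dp=-\nabla_xH\,dt+C^Tdw,\label{eq:c1}\\
&u\text{ minimizes }H(x,\cdot,\lambda,p)\text{ over }U\text{ a.e.},\label{eq:c2}\\
&\operatorname{supp}w_i\subset\{\eta_i=0\},\label{eq:c3}\\
&v_i=0\text{ a.e.\ on }\{l_i<\lambda_i<r_i\},\label{eq:c4}\\
&H(x,u,\lambda,p)\text{ is a.e.\ constant}.\label{eq:c5}
\end{align}
\end{subequations}
The process is an \textit{extremal} if $x(0)\in\Theta$ and it has a costate with $-\nabla g_0(x(0))-p(0-)\in N_\Theta(x(0))$.
\end{definition}

Conditions (\ref{eq:c1})--(\ref{eq:c4}) are the analogue of weak stationarity for an MPCC. At a transversal crossing of one surface they leave the size of the jump of $p$ free. Condition (\ref{eq:c5}) then fixes it and gives the classical jump rule.

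\subsection{Gap penalty reformulation}

Fix $b>0$ and let $0<a\le b/2$. The D-gap function \cite{Peng97} of the box $\Lambda$ is $\varphi=\varphi^a-\varphi^b$, where
\begin{equation}\label{eq:gap}
\varphi^c(\lambda,\eta)=\max_{y\in\Lambda}\Big\{\eta\cdot(\lambda-y)-\frac c2|\lambda-y|^2\Big\}.
\end{equation}
The maximizer $\lambda^c$ is the projection of $\lambda-\eta/c$ onto $\Lambda$. Put $e^c=\lambda-\lambda^c$ and $\eta^c=\eta-ce^c$. Then $\lambda^c$ is characterized by $\lambda^c\in\SOL(\eta^c)$. The function $\varphi^c$ is $C^1$, with $\nabla_\lambda\varphi^c=\eta^c$ and $\nabla_\eta\varphi^c=e^c$ \cite[Ch.~10]{FP03}.

\begin{proposition}\label{prop:gap}
Let $v=-\mu\nabla_\lambda\varphi$, $w=-\mu\nabla_\eta\varphi$, and $\kappa=1/(\mu(b-a))$.
\begin{itemize}
\item[(i)] $v=\mu(\eta^b-\eta^a)$, $w=\mu(\lambda^a-\lambda^b)$, $e^a=-\kappa(v+bw)$, and $e^b=-\kappa(v+aw)$.
\item[(ii)] $v_iw_i\ge0$. If $w_i\ne0$, then $w_i\eta_i<0$ and $|\eta^a_i|\le|v_i|/\mu$.
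\item[(iii)] $\frac{b-a}2|e^b|^2\le\varphi\le\mu^{-2}v\cdot w+\mu^{-1}|v||e^b|+\frac a2|e^a|^2$.
\item[(iv)] If $\Delta$ denotes the increment from $(\lambda,\eta)$ to any other point, then
\begin{multline*}
\Delta\varphi+\mu^{-1}(v\cdot\Delta\lambda+w\cdot\Delta\eta)\\
\ge\Delta\lambda\cdot\Delta\eta-\frac{|\Delta\eta|^2}{2b}-\frac a2\big(|\Delta\lambda|^2-|\Delta\lambda^a|^2\big).
\end{multline*}
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Statement (i) follows from the gradient formulas, which give $v=\mu(ae^a-be^b)$ and $w=\mu(e^b-e^a)$.

Each component of $\SOL$ is nonincreasing, so $v_iw_i\ge0$. If $w_i\ne0$, then $\eta_i^a\eta_i^b\le0$, which bounds $|\eta^a_i|$. Projection is monotone, so $w_i$ then has the sign of $\eta_i/b-\eta_i/a$. This proves (ii).

For the lower bound in (iii), take $y=\lambda^b$ in $\varphi^a$. For the upper bound, use $\varphi^c=\eta^c\cdot e^c+\frac c2|e^c|^2$ and
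\[
\eta^a\cdot e^a-\eta^b\cdot e^b=\frac{v\cdot w}{\mu^2}+\eta^b\cdot(\lambda^b-\lambda^a)-\frac{v\cdot e^b}\mu,
\]
where the middle term is nonpositive.

For (iv), insert the old maximizer $\lambda^a$ into (\ref{eq:gap}) at the new point. Strong concavity in $y$ shows that $\varphi^a$ exceeds its linearization by at least $\Delta\lambda\cdot\Delta\eta-\frac a2|\Delta\lambda|^2+\frac a2|\Delta\lambda^a|^2$. It remains to note that $|\eta|^2/(2b)-\varphi^b=\frac b2\operatorname{dist}(\lambda-\eta/b,\Lambda)^2$ is convex.
\end{IEEEproof}

In particular, $\varphi\ge0$, with equality exactly when $\lambda\in\SOL(\eta)$. With $h=T/N$, the \textit{gap penalty reformulation} $\mathcal P(h,a,\mu)$ of the time-stepping MPCC is
\begin{subequations}
\begin{align}
\min\ &J_h+\mu\Phi_h,\\
\text{s.t.}\ &x_k=x_{k-1}+hF(x_{k-1},u_k,\lambda_k),\quad u_k\in U,\label{eq:step}\\
&x_0\in\Theta,
\end{align}
\end{subequations}
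where $k=1,\dots,N$, $\eta_k=Cx_k+d$, and
\begin{align*}
J_h&=g_0(x_0)+g_1(x_N)+h\textstyle\sum_kL(x_{k-1},u_k),\\
\Phi_h&=h\textstyle\sum_k\varphi(\lambda_k,\eta_k).
\end{align*}
Let $v_k,w_k$ be defined by Proposition \ref{prop:gap} at $(\lambda_k,\eta_k)$. Let $\nabla_xH_k$ denote $\nabla_xH(x_{k-1},u_k,\lambda_k,p_k)$. A feasible point is \textit{stationary} if there are $p_0,\dots,p_N$ such that
\begin{subequations}\label{eq:kkt}
\begin{align}
&\tilde p_k:=p_k+hC^Tw_k=p_{k+1}+h\nabla_xH_{k+1},\label{eq:k1}\\
&v_k=CG(x_{k-1})p_k,\label{eq:k2}\\
&u_k\text{ minimizes }H(x_{k-1},\cdot,\lambda_k,p_k)\text{ over }U,\label{eq:k3}\\
&-\nabla g_0(x_0)-p_0\in N_\Theta(x_0).\label{eq:k4}
\end{align}
\end{subequations}
Here (\ref{eq:k1}) holds for $0\le k\le N$, with $w_0=0$, $\nabla_xH_{N+1}=0$, and $p_{N+1}=\nabla g_1(x_N)$. These are the Karush--Kuhn--Tucker conditions.

\section{Costates as derivatives of the cost}\label{sec:chain}

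This section shows that (\ref{eq:costate}) is the right target for a numerical method.

\subsection{Variation estimates}

The next lemma, proved in Appendix \ref{app:norm}, takes the place of a constraint qualification.

\begin{lemma}\label{lem:norm}
There are $K,\rho>0$ such that every ball $B\subset\R^n$ of radius $\rho$ admits a seminorm $\nu\le K|\cdot|$ with
\[
\nu(q+G(x)C^T\omega)\ge\nu(q)+|C^T\omega|
\]
whenever $x\in B$ and $\omega_iC_iq\ge0$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:stability}
Each initial state and control determine a unique process. Any two processes satisfy, with $q=x-\hat x$,
\[
\max|q|+\int_0^T|\dot q|\,dt\le K\big(|q(0)|+\|u-\hat u\|_{L^1}\big).
\]
\end{lemma}
\begin{IEEEproof}
Existence is standard for bounded upper semicontinuous inclusions with compact convex values. Put $\omega=\hat\lambda-\lambda$. Then $\omega_iC_iq\ge0$ and $\dot q=-G(x)C^T\omega+e$, where $|e|\le K(|q|+|u-\hat u|)$. The derivative of $q\cdot G(x)^{-1}q$ is thus at most $K|q|(|q|+|e|)$, and Gronwall's inequality bounds $\max|q|$.

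Split $[0,T]$ into at most $K$ intervals on which $x$ stays in a ball of radius $\rho$. On each, apply Lemma \ref{lem:norm} to
\[
q(t-\epsilon)=q(t)+G(x)C^T(\epsilon\omega)-\epsilon e+o(\epsilon).
\]
This gives $|C^T\omega|\le-\frac d{dt}\nu(q)+K|e|$ a.e. Integration completes the proof.
\end{IEEEproof}

\subsection{Chain rule}

\begin{theorem}\label{thm:chain}
Let $(x_s,u_s)$, $s\in[0,1]$, be processes with initial states $\theta_s$ and costs $J(s)$. Assume that $s\mapsto(\theta_s,u_s)\in\R^n\times L^1$ is Lipschitz and that the $u_s$ have uniformly bounded variation. Then, for almost every $s$, \textit{every} costate $p$ of $(x_s,u_s)$ satisfies
\begin{equation}\label{eq:chain}
J'(s)=\big(\nabla g_0(\theta_s)+p(0-)\big)\cdot\frac{d\theta_s}{ds}.
\end{equation}
In particular, if all $\theta_s\in\Theta$, then $J'(s)=0$ for almost every $s$ at which the process is an extremal.
\end{theorem}
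\begin{IEEEproof}
Formula (\ref{eq:chain}) is proved in Appendix \ref{app:chain}. The last statement follows because the two-sided derivative of a curve in $\Theta$ is orthogonal to $N_\Theta$.
\end{IEEEproof}

\section{Convergence analysis}\label{sec:convergence}

We now consider a sequence of problems $\mathcal P(h,a,\mu)$ with
\begin{equation}\label{eq:scaling}
\mu\to\infty,\qquad\mu(h+a)\to0,
\end{equation}
and suppress the sequence index. The argument has three steps.

\textit{Step 1}: the multipliers are bounded and limits are processes;

\textit{Step 2}: the limits satisfy (\ref{eq:c1})--(\ref{eq:c4});

\textit{Step 3}: the limiting Hamiltonian is constant.

We then show that (\ref{eq:scaling}) is sharp and discuss continuation.

\subsection{Feasibility analysis}

\begin{lemma}\label{lem:bounds}
There are $\mu_0,a_0,K>0$ such that, for $\mu\ge\mu_0$, $a\le a_0$, and any $h$, every solution of (\ref{eq:step}) and (\ref{eq:k1})--(\ref{eq:k3}) satisfies
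\begin{subequations}\label{eq:bounds}
\begin{align}
&|p_k|+|\lambda_k|+|e_k^a|\le K,\label{eq:b1}\\
&\textstyle\sum_k\big(|p_{k+1}-p_k|+|u_{k+1}-u_k|+h|w_k|\big)\le K,\label{eq:b2}\\
&h\textstyle\sum_k(|e_k^a|+|e_k^b|)\le K/\mu,\label{eq:b3}\\
&\mu\Phi_h\le K/\mu+Ka\min\{1,1/(\mu h)\}.\label{eq:b4}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
Put $|p|_k^2=p\cdot G(x_{k-1})p$. By (\ref{eq:k2}),
\[
p_k\cdot G(x_{k-1})\tilde p_k=|p_k|_k^2+hv_k\cdot w_k\ge|p_k|_k^2,
\]
so $|p_k|_k\le|\tilde p_k|_k$. We always have $|w_k|\le\mu\operatorname{diam}\Lambda$. Hence, whenever $|p_k|\le\mu$, Proposition \ref{prop:gap}(i) bounds $e_k^a$, $e^b_k$, and $\lambda_k$, and then $|x_k-x_{k-1}|\le Kh$.

Suppose $|p_j|\le\mu$ for $k<j\le N$. For these $j$, (\ref{eq:k1}) gives
\[
|p_j|_j\le(1+Kh)|p_{j+1}|_{j+1}+Kh.
\]
Gronwall's inequality bounds $p_{k+1}$, and thus $|p_k|\le K|\tilde p_k|\le K_1$, with $K_1$ independent of $k$ and $\mu$. For $\mu_0\ge K_1$, backward induction proves (\ref{eq:b1}).

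Next put $q_k=G(x_{k-1})p_k$. Then $Cq_k=v_k$ and
\[
q_k+G(x_{k-1})C^T(hw_k)=q_{k+1}+O(h).
\]
Split the indices into at most $K$ ranges on which $x_{k-1}$ stays in a ball of radius $\rho$. On each, Lemma \ref{lem:norm} gives
\[
h|C^Tw_k|\le\nu(q_{k+1})-\nu(q_k)+Kh.
\]
Thus $h\sum_k|C^Tw_k|\le K$, which bounds the variation of $p$. By strong convexity, $u_k$ is a Lipschitz function of $(x_{k-1},p_k)$, so its variation is bounded too.

To bound $w_k$ itself, let $I$ be its support. Proposition \ref{prop:gap}(ii) and $\eta=\eta^a+ae^a$ give
\begin{equation}\label{eq:support}
|\eta_{k,i}|\le K(1/\mu+a),\qquad i\in I.
\end{equation}
An inconsistent linear system has residuals bounded away from zero. So, for suitable $\mu_0$ and $a_0$, the system $C_Ix+d_I=0$ has a solution $x^\circ$. Consider the closed cone of vectors $\omega$ supported in $I$ with $\omega_iw_{k,i}\ge0$. By Proposition \ref{prop:gap}(ii), its nonzero elements satisfy
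\[
C^T\omega\cdot(x_k-x^\circ)=\omega\cdot\eta_k<0,
\]
so $C^T\omega\neq0$. There are finitely many such cones, so compactness gives $|w_k|\le K|C^Tw_k|$. This proves (\ref{eq:b2}).

Proposition \ref{prop:gap}(i) now yields (\ref{eq:b3}) and $|e_k^a|\le K/(\mu h)$. Proposition \ref{prop:gap}(iii) gives $\mu\Phi_h\le K/\mu+Ka\max_k|e_k^a|$, which is (\ref{eq:b4}).
\end{IEEEproof}

Interpolate $x$ linearly and all other variables by constants on $((k-1)h,kh]$. Let (\ref{eq:scaling}) hold and let $x_0$ be bounded. By Lemma \ref{lem:bounds} and the theorems of Arzel\`a--Ascoli and Helly, a subsequence satisfies
\begin{equation}\label{eq:limits}
\begin{gathered}
x\to\bar x\text{ uniformly},\quad(u,p)\to(\bar u,\bar p)\text{ pointwise},\\
\lambda\overset*\rightharpoonup\bar\lambda,\quad w\,dt\overset*\rightharpoonup\bar w,\quad|w|\,dt\overset*\rightharpoonup\varpi.
\end{gathered}
\end{equation}
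By (\ref{eq:b3}), $\lambda^a$ and $\lambda^b$ also converge weakly to $\bar\lambda$. Since $\lambda^a\in\SOL(\eta^a)$ and $\eta^a\to\bar\eta=C\bar x+d$ uniformly, we have $\bar\lambda\in\SOL(\bar\eta)$ a.e. As $F$ is affine in $\lambda$, the pair $(\bar x,\bar u)$ is a process. Its cost is the limit of $J_h$.

\subsection{Weak stationarity analysis}

\begin{lemma}\label{lem:weak}
Under (\ref{eq:scaling}), the limit (\ref{eq:limits}) satisfies (\ref{eq:c1})--(\ref{eq:c4}), with $\bar p(0-)=\lim p_0$.
\end{lemma}
\begin{IEEEproof}
Sum (\ref{eq:k1}) and use that $\nabla_xH$ is affine in $\lambda$. At each $t$ that is not an atom of $\varpi$, we get
\[
\bar p(t)=\nabla g_1(\bar x(T))+\int_t^T\nabla_xH\,dt'-C^T\bar w([t,T]).
\]
The same expression with $t=0$ equals $\lim p_0$. This proves (\ref{eq:c1}). Conditions (\ref{eq:c2}) and (\ref{eq:c3}) follow from (\ref{eq:k3}) and (\ref{eq:support}).

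For (\ref{eq:c4}), let $t_0\in(0,T)$ be a non-atom with $\bar v_i(t_0)=2\gamma>0$. The negative case is symmetric. Choose an open interval $Q\ni t_0$ with $|Q|+\varpi(\overline Q)\le\epsilon$. If $\epsilon$ is small, then eventually $v_{k,i}\ge\gamma$ and $\sum h|w_k|\le2\epsilon$ over the steps in $Q$. Let $Q'\ni t_0$ be an open interval with closure in $Q$.

Suppose $\eta_{k,i}+\gamma/(2\mu)$ changes sign in $Q'$. We know that $\eta_k$ moves by at most $Kh$ per step and that $|\eta_k-\eta_k^a|\le Ka$. By (\ref{eq:scaling}), we then have $-\gamma/\mu<\eta^a_{k,i}<0$ on a subinterval of $Q$ of length at least $\gamma/(K\mu)$. There $\eta^b_{k,i}>0$, so $w_{k,i}=\mu(r_i-l_i)$. This contributes at least $\gamma/K$ to $\sum h|w_k|$, which is impossible for small $\epsilon$.

Hence, eventually, either $\eta^a_{k,i}<0$ throughout $Q'$ or $\eta^b_{k,i}>0$ throughout $Q'$. These cases give $\lambda^a_{k,i}=r_i$ and $\lambda^b_{k,i}=l_i$, respectively. One of them occurs infinitely often, so $\bar\lambda_i$ equals a bound a.e.\ on $Q'$. Countably many such intervals cover almost all of $\{\bar v_i\ne0\}$.
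\end{IEEEproof}

\subsection{Hamiltonian analysis}

We obtain (\ref{eq:c5}) by comparing a stationary point with its own time shift. The shift is long compared with $h+a$ and short compared with $1/\mu$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} and (\ref{eq:scaling}) hold. Every sequence of stationary points of $\mathcal P(h,a,\mu)$ has a subsequence converging as in (\ref{eq:limits}), and every such limit is an extremal with costate $\bar p$. If $x_0\in\Theta$ and (\ref{eq:k4}) are replaced by boundedness of $x_0$, then $\bar p$ is still a costate of the limit process.
\end{theorem}
\begin{IEEEproof}
Condition (\ref{eq:k4}) passes to the limit, so only (\ref{eq:c5}) remains.

\textit{Choice of the shift.} Extend $x_k$ by constants to $k\in\mathbb Z$. For an integer $M\ge1$, put $\ell=Mh$ and $S(M)=h\sum_k|x_{k+M}-x_k|^2/\ell^2$. Then $S(1)\le K$, and the parallelogram law gives
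\[
S(M)-S(2M)=\frac h{4\ell^2}\sum_k|x_{k+M}-2x_k+x_{k-M}|^2.
\]
Let $\varepsilon=\mu(h+a)$. The number of powers $M$ of two with $\varepsilon^{-1/3}\le\ell/(h+a)\le\varepsilon^{-2/3}$ tends to infinity. Choose the one with the smallest $S(M)-S(2M)$. Then $a=o(\ell)$, $\mu\ell\to0$, and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:second}
h\textstyle\sum_k|x_{k+M}-2x_k+x_{k-M}|=o(\ell).
\end{equation}

Fix $\sigma\in\{1,-1\}$ and $0\le\chi\in C_c^\infty(0,T)$. Write $\chi_k=\chi(kh)$, $\Delta y_k=y_{k+\sigma M}-y_k$, and $\Sx y=h\sum_k\chi_ky_k$. Let $F_k,L_k,G_k$ be the values of $F,L,G$ at $(x_{k-1},u_k,\lambda_k)$. We have $h\Delta F_k=\Delta x_k-\Delta x_{k-1}$, and Lemma \ref{lem:bounds} gives
\begin{equation}\label{eq:shift}
|\Delta x_k|\le K\ell,\qquad h\textstyle\sum_k(|\Delta p_k|+|\Delta u_k|)\le K\ell,
\end{equation}
where the sum runs over the indices for which the shift is defined.

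\textit{The penalty term.} We claim that
\begin{equation}\label{eq:key}
\Sx(v\cdot\Delta\lambda+w\cdot\Delta\eta)\ge-o(\ell).
\end{equation}
Multiply Proposition \ref{prop:gap}(iv) by $\mu$ and apply $\Sx$. Moving the shift onto $\chi$ gives $|\mu\Sx\Delta\varphi|\le K\ell\mu\Phi_h=o(\ell)$ by (\ref{eq:b4}). Next, $\mu\Sx|\Delta\eta|^2\le K\mu\ell^2=o(\ell)$. By (\ref{eq:b1}) and (\ref{eq:b3}),
\[
\mu a\Sx(|\Delta\lambda|^2-|\Delta\lambda^a|^2)\le K\mu a\Sx|\Delta e^a|\le Ka=o(\ell).
\]
For the bilinear term, the dynamics give
\[
\Delta\lambda_k\cdot\Delta\eta_k=\Delta x_k\cdot G_k^{-1}\Delta F_k+O(\ell^2+\ell|\Delta u_k|).
\]
By convexity,
\[
2h\Delta x_k\cdot G_k^{-1}\Delta F_k\ge\Delta x_k\cdot G_k^{-1}\Delta x_k-\Delta x_{k-1}\cdot G_k^{-1}\Delta x_{k-1}.
\]
The matrix $\chi_kG_k^{-1}$ changes by $O(h)$ per step. Summation by parts therefore gives $\mu\Sx\Delta\lambda\cdot\Delta\eta\ge-K\mu\ell^2$. This proves (\ref{eq:key}).

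\textit{The smooth terms.} Taylor's formula in $x$, together with (\ref{eq:k2}) and (\ref{eq:k3}), gives
\begin{multline}\label{eq:taylor}
\Delta L_k+p_k\cdot\Delta F_k\ge v_k\cdot\Delta\lambda_k+\nabla_xH_k\cdot\Delta x_{k-1}\\
+c_k\cdot\Delta\lambda_k-K(\ell^2+\ell|\Delta u_k|).
\end{multline}
Here $c_k=C\,G'(x_{k-1})[\Delta x_{k-1}]\,p_k$, and $G'(x)[\cdot]$ is the derivative of $G$. Moving the shift onto $\chi_kc_k$ and using (\ref{eq:second}) and (\ref{eq:shift}), we find
\[
|\Sx c\cdot\Delta\lambda|\le Kh\textstyle\sum_k|\chi_{k-\sigma M}c_{k-\sigma M}-\chi_kc_k|=o(\ell).
\]

\textit{Passage to the limit.} By (\ref{eq:k1}),
\begin{multline*}
h\big(p_k\cdot\Delta F_k-\nabla_xH_k\cdot\Delta x_{k-1}+w_k\cdot\Delta\eta_k\big)\\
=\tilde p_k\cdot\Delta x_k-\tilde p_{k-1}\cdot\Delta x_{k-1}.
\end{multline*}
Combining this with (\ref{eq:key}) and (\ref{eq:taylor}), and summing by parts, gives
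\[
h\sum_k(\chi_{k-\sigma M}-\chi_k)L_k-\sum_k(\chi_{k+1}-\chi_k)\,\tilde p_k\cdot\Delta x_k\ge-o(\ell).
\]
Divide by $\ell$. We have $\tilde p\to\bar p$ in $L^1$ and $\Delta x/\ell\overset*\rightharpoonup\sigma\dot{\bar x}$ in $L^\infty$. Hence
\[
-\sigma\int_0^T\dot\chi\,\big(L(\bar x,\bar u)+\bar p\cdot\dot{\bar x}\big)\,dt\ge0.
\]
This holds for both signs $\sigma$ and all $\chi\ge0$, which proves (\ref{eq:c5}).
\end{IEEEproof}

Now let $U$ be a single point, and let $V(\theta)$ be the cost of the process starting at $\theta\in\R^n$. Time and parameters can be appended to the state. This setting therefore includes controls that are $C^2$ functions of time and of finitely many parameters. Let $\mathcal D(\theta)$ be the set of all limits of the computed gradients $\nabla g_0(x_0)+p_0$, taken along stationary points with $\Theta=\{x_0\}$, $x_0\to\theta$, and (\ref{eq:scaling}).

\begin{corollary}\label{cor:gradient}
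The map $\mathcal D$ is bounded and has nonempty values and a closed graph. For every Lipschitz curve $\theta_s$ and almost every $s$,
\[
\frac d{ds}V(\theta_s)=\xi\cdot\frac{d\theta_s}{ds}\quad\text{for all }\xi\in\mathcal D(\theta_s).
\]
Thus $\mathcal D$ is a conservative gradient of $V$. For almost every $\theta$, every such sequence of computed gradients converges to $\nabla V(\theta)$.
\end{corollary}
\begin{IEEEproof}
By Proposition \ref{prop:gap}(iii), the penalty grows quadratically in $\lambda$, while $|J_h|$ grows at most linearly. So minimizers, and hence stationary points, exist. Lemma \ref{lem:bounds} gives boundedness and nonemptiness, and a diagonal argument closes the graph. The chain rule follows from Theorems \ref{thm:chain} and \ref{thm:main}. The function $V$ is Lipschitz by Lemma \ref{lem:stability}. Applying the chain rule on coordinate lines and using Fubini's theorem, as in \cite{BP21}, gives $\mathcal D=\{\nabla V\}$ a.e.
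\end{IEEEproof}

\subsection{Sharpness analysis}

We use the standard crossing system $\dot x\in2-\operatorname{sign}x$ \cite{SA10,FESD}, which has no control:
\begin{equation}\label{eq:example}
\begin{gathered}
\dot x=2+\lambda,\quad\eta=x,\quad\Lambda=[-1,1],\quad T=1,\\
\Theta=[-2,-1],\quad J=\gamma\,(2x(1)-x(0)).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $h\to0$, $\mu\to\infty$, and $\mu(h+a)\ge8\gamma>0$. The only extremal of (\ref{eq:example}) starts at $-1$. Nevertheless, every $\theta\in(-2,-1)$ is the limit of the initial states of local minimizers of $\mathcal P(h,a,\mu)$.

Consequently, for parameter sequences with $h\to0$ and $\mu\to\infty$, the conclusion of Theorem \ref{thm:main} holds for all problems satisfying Assumption \ref{ass} if and only if $\mu(h+a)\to0$.
\end{theorem}
\begin{IEEEproof}
The trajectory from $\theta$ has speed $3$ until $t_*=-\theta/3$ and speed $1$ afterwards. Its costate is $2\gamma$ after $t_*$ and, by (\ref{eq:c5}), $2\gamma/3$ before. So it is an extremal exactly when $\gamma/3\in N_\Theta(\theta)$, that is, when $\theta=-1$.

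\textit{Construction.} Take the sequence index large. Put $j=\lfloor t_*/h\rfloor$ and
\[
\beta=\frac1{a\kappa(b-h)}\in\Big[\frac\mu{2a},\frac{2\mu}a\Big].
\]
For $k\le j$, set $p_k=\gamma$, $w_k=0$, and $\lambda_k=1-\kappa\gamma$. Given $s_j\ge\gamma/\mu$, define for $k>j$
\begin{align*}
p_k&=p_{k-1}+hw_{k-1},&s_k&=s_{k-1}-h(1-\kappa p_k),\\
w_k&=\beta(s_k)_+,&\lambda_k&=-1-\kappa(p_k+aw_k).
\end{align*}
Let $x_j=-s_j-a\kappa\gamma$, and determine the other states by (\ref{eq:step}). Then $x_k=-s_k-a\kappa p_{k+1}$ for $k\ge j$. While $p_k\le2\gamma$, each step decreases $s_k$ by an amount between $h/2$ and $h$.

Suppose first that $s_j=\gamma/\mu$, which is at most $\max(h,a)/4$. If $h\ge a$, all $w_k$ vanish. If $h<a$, then $h\sum w_k\le\beta s_j^2\le\gamma/2$. In both cases $p_{N+1}<2\gamma$. For large $s_j$ we have $p_{N+1}>2\gamma$. By continuity, some $s_j>\gamma/\mu$ gives $p_{N+1}=2\gamma$, and we fix this value.

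Now $s_{j+1}>0$. Since $(N-j)h\ge1/3$,
\[
\gamma=h\sum_kw_k\ge\max\Big\{hw_{j+1},\ \frac\beta2\min(s_{j+1},\tfrac13)^2\Big\}.
\]
As $\beta\to\infty$, we get $s_{j+1}\to0$. Thus $x_j\to0$ and $x_0\to\theta$. If $w_{j+1}\ge2\mu$, the same inequality gives $\gamma\ge\max(2\mu h,\mu a)\ge4\gamma$, which is false. Hence $0\le w_k<2\mu$ for all $k$.

\textit{Verification.} We use the characterization $\lambda^c\in\SOL(\eta^c)$. For $k\le j$, we have $x_k+b\kappa\gamma\le\gamma/\mu-s_j<0$, so $\lambda_k^a=\lambda_k^b=1$. For $k>j$, substitution gives
\begin{align*}
\lambda^a_k&=-1+w_k/\mu,&\eta^a_k&=(-s_k)_+,\\
\lambda^b_k&=-1,&\eta^b_k&=\eta_k^a+p_k/\mu>0.
\end{align*}
In both cases the multipliers of Proposition \ref{prop:gap} are $v_k=p_k$ and the chosen $w_k$. Since $p_0=\gamma$ and $p_{N+1}=2\gamma$, the point is stationary.

Near $(\lambda_k,\eta_k)$, the function $\varphi$ equals $\frac{b-a}2(\lambda-1)^2$ if $k\le j$, and
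\[
\frac{b-a}2(\lambda+1)^2+\frac1{2a}\big(a(\lambda+1)-\eta\big)_+^2
\]
if $k>j$. Both are convex, and the remaining data are linear. So the point is a local minimizer.

For the last statement, if $\mu(h+a)\not\to0$, choose $\gamma$ such that $\mu(h+a)\ge8\gamma$ along a subsequence.
\end{IEEEproof}

\subsection{Continuation analysis}

In practice, $\mu$ is increased on a fixed grid until complementarity holds, so $\mu h$ does not stay small. The earlier stages still control the final cost.

\begin{theorem}\label{thm:homotopy}
Fix $\varrho>1$ and $\mu_1\ge\mu_0$, and put $\mu_{j+1}=\varrho\mu_j$ for $j\ge1$. For each $h$, choose $a\le\min(h,a_0)$ and stationary points $z^j$ of $\mathcal P(h,a,\mu_j)$. Assume that each stage does not increase its own objective from the warm start:
\[
(J_h+\mu_{j+1}\Phi_h)(z^{j+1})\le(J_h+\mu_{j+1}\Phi_h)(z^j).
\]
Then $\{z^j\}$ is bounded, and each limit point $z_h$ satisfies the complementarity constraints exactly. As $h\to0$, the states and controls of $z_h$ have convergent subsequences. Each limit is feasible for (\ref{eq:ocp}) and costs no more than some extremal. In particular, it is optimal if all extremals are optimal.
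\end{theorem}
\begin{IEEEproof}
Lemma \ref{lem:bounds} gives boundedness and, since $a\le h$, the estimate $\mu_j\Phi_h(z^j)\le K/\mu_j$. Hence $\Phi_h(z_h)=0$. The values $E_j=(J_h+\mu_j\Phi_h)(z^j)$ satisfy $E_{j+1}\le E_j+(\varrho-1)K/\mu_j$. Summing the geometric series gives
\[
J_h(z_h)\le J_h(z^j)+K/\mu_j\quad\text{for every }j.
\]
For small $h$, choose $j$ with $h^{-1/2}\le\mu_j<\varrho h^{-1/2}$. Then (\ref{eq:scaling}) holds. By Theorem \ref{thm:main}, a subsequence of the right-hand side tends to the cost of an extremal. Finally, $z_h$ inherits the bounds on $\lambda$ and on the variation of $u$. The argument following (\ref{eq:limits}) gives feasible limits and convergence of the costs.
\end{IEEEproof}

In (\ref{eq:example}), continuation therefore finds the true solution, although spurious local minimizers accumulate at every initial state.

\section{Conclusion}\label{sec:conclusion}

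For the relay and friction systems of Assumption \ref{ass}, the gap penalty method is consistent with the continuous-time problem exactly when $\mu(h+a)\to0$. The decisive limiting property is constancy of the Hamiltonian. Together with weak stationarity, it identifies the derivative of the cost without sign conditions on the multipliers and without assumptions on the switching pattern. Feedthrough from $\lambda$ to $\eta$, impacts, and terminal constraints are not covered here and remain to be studied.

\appendices

\section{Proof of Lemma \ref{lem:norm}}\label{app:norm}

\begin{IEEEproof}
First let $G=I$, and let $P_i$ be the orthogonal projection onto $\ker C_i$. A \textit{chain} is a finite sequence $q_j=P_{i_j}q_{j-1}$, and its length is $\sum|q_j-q_{j-1}|$. We claim that
\begin{equation}\label{eq:length}
\text{length}^2\le K\big(|q_0|^2-|q_{\rm end}|^2\big).
\end{equation}
We use induction on the dimension of the span $E$ of the rows used. Dimension zero is trivial. Components orthogonal to $E$ do not move, so assume $q_0\in E$.

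Cut the chain into consecutive shortest blocks whose rows span $E$, followed by a remainder of lower rank. A block is a chain of lower rank plus one projection. By induction and Pythagoras' theorem, each block and the remainder satisfy (\ref{eq:length}). A block visits kernels whose common intersection with $E$ is $\{0\}$, so its initial norm is at most $K$ times its length. Each block therefore contracts the norm by a fixed factor less than one, and the total length is at most $K|q_0|$. If there is at least one block, then also $|q_0|^2\le K(|q_0|^2-|q_{\rm end}|^2)$. This proves (\ref{eq:length}).

Let $\nu(q)$ be the supremum of the lengths of chains starting at $q$. It is a finite seminorm. Let $\mathcal R$ be the set of matrices $R$ with
\[
\nu(Rq)+|q-Rq|\le\nu(q)\quad\text{for all }q.
\]
This set is closed, convex, and closed under products, and it contains $I$ and all $P_i$. So it contains $e^{-tC_i^TC_i}$ for $t\ge0$. By the Lie product formula, it contains $e^{-tA}$ for $A=\sum_i\beta_iC_i^TC_i$ with $\beta_i\ge0$. Hence it contains $(I+A)^{-1}=\int_0^\infty e^{-t}e^{-tA}dt$.

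Given $q$ and $\omega$, let $I_0=\{i:C_iq=0\}$. Set $\beta_i=\omega_i/(C_iq)$ for $i\notin I_0$, and $\beta_i=\beta$ for $i\in I_0$. Then
\[
(I+A)^{-1}(q+C^T\omega)=q+y,\qquad(I+A)y=C_{I_0}^T\omega_{I_0}.
\]
From $|y|^2+\beta|C_{I_0}y|^2\le|\omega||C_{I_0}y|$, we get $y\to0$ as $\beta\to\infty$. Thus $\nu(q)+|C^T\omega|\le\nu(q+C^T\omega)$.

A constant matrix $G$ reduces to this case on replacing $q$ by $G^{-1/2}q$ and $C$ by $CG^{1/2}$, and rescaling $\nu$. Then $2\nu$ works for all matrices close to $G$. The closure of $G(\R^n)$ is a compact set of positive definite matrices, and $G(\cdot)$ is Lipschitz. A finite cover gives uniform $K$ and $\rho$.
\end{IEEEproof}

\section{Proof of (\ref{eq:chain}) in Theorem \ref{thm:chain}}\label{app:chain}

\begin{IEEEproof}
On $\Omega=(0,T)\times(0,1)$, put $X(t,s)=x_s(t)$, $u(t,s)=u_s(t)$, $\eta=CX+d$, and $X^0(t,s)=\int_0^tL(x_s,u_s)$. Write
\[
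(Y,Y^0)=\partial_t(X,X^0),\qquad(Z,Z^0)=\partial_s(X,X^0).
\]
We will show that $p\cdot Z+Z^0$ is constant in $t$.

Apply Lemma \ref{lem:stability} to pairs of members of the family and to time shifts of one member. It follows that $X$ and $X^0$ are Lipschitz, that $W=(X,u,Y,Y^0)$ is a bounded function in $BV(\Omega)$, and that $s\mapsto W(\cdot,s)$ is Lipschitz into $L^1$. The distributional derivative therefore disintegrates as $D_sW=\int\zeta_s\,ds$, with finite measures $\zeta_s$ on $(0,T)$. Mixed derivatives commute. Hence, for a.e.\ $s$, the functions $Z(\cdot,s)$ and $Z^0(\cdot,s)$ are BV, and
\[
\zeta_s=(Z\,dt,\ \zeta_s^u,\ dZ,\ dZ^0).
\]

Let $\mathcal S$ be the set where $W$ has no approximate limit, and represent $W$ by that limit elsewhere. We use three standard facts from \cite{AFP}.
\begin{itemize}
\item[(B1)] $\mathcal S$ is covered by countably many $C^1$ curves and a set of zero length (Theorem 3.78).
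\item[(B2)] For a.e.\ $s$, both one-sided limits of the BV function $W(\cdot,s)$ equal $W(t,s)$ whenever $(t,s)\notin\mathcal S$ (Theorem 3.108).
\item[(B3)] For a scalar $C^1$ function $\Psi$, the measure $\nabla\Psi(W)\cdot D_sW$ vanishes on $\{\Psi(W)=0\}\setminus\mathcal S$ (Proposition 3.92, Remark 3.93, and Theorem 3.96). Hence, for a.e.\ $s$, $\nabla\Psi(W)\cdot\zeta_s$ vanishes on the section of this set.
\end{itemize}
We use (B3) for finitely many $\Psi$. None of the null sets of $s$ discarded below depends on the costate.

\textit{Step 1: Switching curves.} We cover two sets by countably many Lipschitz graphs $t=\tau_j(s)$, where $\tau_j:[0,1]\to(0,T)$.

The first set is $\mathcal S$. By (B1) and Sard's theorem, it is so covered after a null set of $s$ is discarded.

The second set consists of the points where $\eta_i=0$ and $C_iY(t+,s)\ne0$ for some $i$. Split it into countably many pieces. On each piece, $i$ is fixed, $t$ lies in a compact subinterval of $(0,T)$ of length at most $1/j$, and $|\eta_i(t+\epsilon,s)|\ge\epsilon/j$ for $0\le\epsilon\le1/j$. Two points $(t,s),(t',s')$ of one piece with $t\le t'$ satisfy
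\[
(t'-t)/j\le|\eta_i(t',s)-\eta_i(t',s')|\le K|s-s'|.
\]
So each piece lies on a Lipschitz graph. Put $\Gamma_s=\{\tau_j(s):j\ge1\}$.

Let $\tau$ be one of the $\tau_j$. The $s$-derivative of $X(\tau(s)+\epsilon,s)$ is $Z+\tau'Y$ for a.e.\ $(\epsilon,s)$. Average over small positive or negative $\epsilon$ and use dominated convergence. This gives Hadamard's compatibility relation
\begin{equation}\label{eq:hadamard}
(Z+\tau'Y)(\tau(s)\pm,s)=\frac d{ds}X(\tau(s),s)
\end{equation}
for a.e.\ $s$, and likewise for $X^0$. A Lipschitz function has zero derivative a.e.\ on its zero set. So, for a.e.\ $s$, the row $C_i$ annihilates the vector (\ref{eq:hadamard}) whenever $\eta_i(\tau(s),s)=0$. The one-sided versions of these statements hold for $\tau\equiv0$ and $\tau\equiv T$.

\textit{Step 2: Tangential contacts.} We claim that, for a.e.\ $s$,
\begin{equation}\label{eq:tangent}
t\in(0,T)\setminus\Gamma_s,\ \ \eta_i(t,s)=0\ \Longrightarrow\ C_iZ(t\pm,s)=0.
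\end{equation}
At such a point $C_iY(t\pm,s)=0$, by Step 1 and (B2). By (B3) with $\Psi=C_iY$, the function $C_iZ(\cdot,s)$ does not jump at $t$. Call the point \textit{bad} if its value there is nonzero. Then, for one choice of sign, $\pm C_iZ(\cdot,s)\ge c$ a.e.\ on a rational open interval $Q\ni t$, with $c>0$ rational.

Fix $i$, $Q$, $c$, and the sign. Let $A$ be the measurable set of $s$ satisfying this inequality, and discard its non-density points. Since $Z$ is bounded, each remaining $s\in A$ has an integer $j$ with
\[
|\eta_i(t',s')-\eta_i(t',s)|\ge\tfrac c2|s'-s|
\]
for all $t'\in Q$ and $|s'-s|\le1/j$. Consider the bad points with $t\in Q$, with the same $j$, and with $s\in A$ in a fixed interval of length $1/j$. Any two of them satisfy
\[
\tfrac c2|s'-s|\le|\eta_i(t',s)|.
\]
The right-hand side vanishes at $t'=t$ and is $o(|t'-t|)$ as $t'\to t$. So, on these points, $s$ is a function of $t$ whose derivative relative to its domain is zero. The range of such a function is a null set. A countable union proves (\ref{eq:tangent}).

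\textit{Step 3: Conservation.} Fix a remaining $s$ and any costate $p$, with its $\lambda$, $v$, and $w$. The BV function $E=p\cdot Z+Z^0$ satisfies
\begin{equation}\label{eq:product}
dE=Z(t-)\cdot dp+p(t+)\cdot dZ+dZ^0.
\end{equation}

For $t=\tau(s)\in\Gamma_s$, write
\[
E=p\cdot(Z+\tau'Y)+(Z^0+\tau'Y^0)-\tau'H.
\]
The two brackets do not jump at $t$, by (\ref{eq:hadamard}). The Hamiltonian does not jump, by (\ref{eq:c5}). The jump of $p$ is a combination of the rows $C_i$ with $\eta_i=0$, and these annihilate $Z+\tau'Y$. Thus $dE$ vanishes on the countable set $\Gamma_s$.

Off $\Gamma_s$, conditions (\ref{eq:c1}), (\ref{eq:c3}), and (\ref{eq:tangent}) give
\begin{equation}\label{eq:first}
Z(t-)\cdot dp=-\nabla_xH\cdot Z\,dt.
\end{equation}
To treat the other terms, take a face of $\Lambda$, with free indices $I$, and a point $\lambda^\circ$ in it. Let $\hat F(x,u)$ be the unique vector in
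\[
\big(F(x,u,\lambda^\circ)+G(x)\operatorname{range}C_I^T\big)\cap\ker C_I.
\]
This sliding vector field is $C^1$ and does not depend on the choice of $\lambda^\circ$ in the face. We have $C_iY=0$ a.e.\ on $\{\eta_i=0\}$. Together with (\ref{eq:c4}), this shows that, for a.e.\ $t$, the smallest face containing $\lambda(t)$ satisfies
\begin{equation}\label{eq:face}
Y=\hat F(X,u),\qquad v_I(t+)=0.
\end{equation}
There are finitely many faces. Taking limits from the right and using (B2), we see that \textit{every} $t\notin\Gamma_s$ has a face satisfying (\ref{eq:face}). In the same way, (\ref{eq:c2}) holds there with $p(t+)$. Choose these faces in a Borel manner, agreeing a.e.\ with the face of $\lambda(t)$.

On the set where a given face is chosen, (B3) yields
\begin{align*}
dZ&=\partial_x\hat F\,Z\,dt+\partial_u\hat F\,\zeta_s^u,\\
dZ^0&=\nabla_xL\cdot Z\,dt+\nabla_uL\cdot\zeta_s^u.
\end{align*}
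By (\ref{eq:face}), $p(t+)$ annihilates $G(X)\operatorname{range}C_I^T$. Hence $p(t+)^T\partial_u\hat F=p(t+)^T\partial_uf$. For a.e.\ $t$ we may take $\lambda^\circ=\lambda(t)$. Then $\hat F-F(\cdot,\cdot,\lambda^\circ)$ vanishes at $(X,u)$, which gives $p^T\partial_x\hat F=p^T\partial_xF$. Therefore, off $\Gamma_s$,
\begin{equation}\label{eq:rest}
p(t+)\cdot dZ+dZ^0=\nabla_xH\cdot Z\,dt+\nabla_uH(t+)\cdot\zeta_s^u.
\end{equation}
The vector $\nabla_uH(t+)$ is a combination of the normals of the inequalities of $U$ that are active at $u(t,s)$. By (B3), each normal annihilates $\zeta_s^u$ on the set where its inequality is active. So the last term of (\ref{eq:rest}) vanishes.

Equations (\ref{eq:product}), (\ref{eq:first}), and (\ref{eq:rest}) now give $dE=0$ on $(0,T)$. By the endpoint case of Step 1, the jumps of $p$ at $0$ and $T$ are orthogonal to $Z(0+)$ and $Z(T-)$, respectively. Also $Z^0(0+)=0$. Consequently,
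\begin{align*}
p(0-)\cdot\frac{d\theta_s}{ds}&=E(0+)=E(T-)\\
&=\frac d{ds}\big(g_1(X(T,s))+X^0(T,s)\big).
\end{align*}
Adding the derivative of $g_0(\theta_s)$ proves (\ref{eq:chain}).
\end{IEEEproof}

\end{document}
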